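\documentclass{scrartcl}

\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Dom}{\mathcal{D}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\Con}{\mathcal{C}}

\title{Quasiconcavity Characterizes the Cartesian Linear Domains on Which Set-Monotonicity Implies Kelly-Strategyproofness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\citet{Bran15} proved that set-monotonic social choice functions are Kelly-strategyproof on comprehensive domains. We determine all Cartesian domains of linear preferences over finitely many alternatives on which this implication holds. They are the \emph{quasiconcave} domains, in which the admissible rankings of each agent are precisely those whose upper contour sets belong to some fixed convex geometry. Besides the comprehensive domains, this class contains the domains of single-peaked preferences on a line or a tree and of convex preferences over a finite set of points in Euclidean space. On quasiconcave domains, moreover, set-monotonicity is equivalent to a preference reversal condition that rules out manipulation by groups, and every set-monotonic function has a set-monotonic extension to the general domain. For a version of set-monotonicity that accommodates ties, we also classify the Cartesian domains of weak preferences on which the implication holds.
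\end{abstract}

\noindent\textbf{JEL Classification Codes: }D71, C70

\section{Introduction}

When preferences are unrestricted, a social choice function (SCF) that always selects a single alternative and has at least three possible outcomes is dictatorial or manipulable \citep{Gibb73,Satt75}. Two well-known responses to this theorem are to restrict the preferences and to let the SCF select several alternatives. This paper is about how the two interact.

Once outcomes are sets, one has to say how agents compare them. Following \citet{Kell77}, we let an agent gain from a change of the outcome only if he likes every alternative in the new set at least as much as every alternative in the old one. The first results for notions of this kind were negative \citep{Kell77,Barb77}. \citet{Bran15} found a simple sufficient condition for Kelly-strategyproofness. An SCF is \emph{set-monotonic} if its outcome stays the same whenever an agent moves a losing alternative down by one position. Brandt's theorem says that all set-monotonic SCFs on \emph{comprehensive} domains of linear preferences are Kelly-strategyproof. It applies, for instance, to the top cycle, the minimal covering set, and the bipartisan set. Comprehensiveness is due to \citet{Nehr00}, who had used it to derive a weaker form of strategyproofness from Maskin-monotonicity. Both results are set-valued counterparts of the theorem of \citet{MuSa77}.

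Related and later work has examined stronger ways of comparing sets \citep{BrBr11,BrGe16,BrLe23} and preferences with ties \citep{BBL22,BSS22}. To our knowledge, comprehensiveness has remained the weakest domain condition under which Brandt's theorem is known to hold for linear preferences. It is a demanding condition. A comprehensive domain that admits some ranking and its reverse has to admit all rankings, so not even single-peaked preferences are covered. At the same time, some condition is needed: \citet[Remark~8]{Bran15} gives a counterexample on a domain of three rankings.

We close this gap for Cartesian domains of linear preferences over a finite set of alternatives. Every set-monotonic SCF on such a domain is Kelly-strategyproof \emph{if and only if} the domain is \emph{quasiconcave}. This means that, for each agent, there is a convex geometry in the sense of \citet{EdJa85} such that his admissible rankings are exactly those with convex upper contour sets.\footnote{Preferences that are convex with respect to an abstract convex geometry were used by \citet{RiRu15} in a theory of equilibrium. In our result the geometry is not given in advance. Its existence is part of the conclusion.} The single-peaked preferences on a line or a tree and the convex preferences over a finite subset of $\mathbb{R}^d$ form quasiconcave domains. For $m$ alternatives and a single agent, there are at most $2^{m^2}$ comprehensive domains, whereas the number of quasiconcave domains is doubly exponential in~$m$.

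We also strengthen the conclusion of the theorem until it becomes an equivalence. On quasiconcave domains, an SCF is set-monotonic if and only if every change of the outcome is accompanied by some agent switching from preferring an old winner to a new winner to the opposite preference. This excludes manipulation by groups, and it implies that every set-monotonic SCF on a quasiconcave domain extends to a set-monotonic SCF on the general domain. The proof of necessity rests on a local description of quasiconcavity. Apart from a lack of connectedness, there are only two obstructions: the pattern in Brandt's counterexample and a single-dipped pattern on three consecutive alternatives.

The corresponding question for single-valued SCFs is well understood. \citet{KlBo13} give domain conditions under which Maskin-monotonicity implies strategyproofness. For single-valued SCFs, set-monotonicity amounts to immunity against misreports that consist of one swap of adjacent alternatives. \citet{Carr12} and \citet{Sato13} give sufficient conditions for such local constraints to imply strategyproofness, and \citet{KRS21} give an exact condition in terms of paths between rankings. These conditions do not settle the set-valued case. On the single-dipped domain with three alternatives, for example, the implication holds for single-valued SCFs and fails for set-valued ones (Remark~\ref{rem:peak}).

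The main theorem is followed by remarks on its scope and on variants of its hypotheses. Weak preferences are treated in the Appendix.

\section{Preliminaries}

There is a set $N=\{1,\dots,n\}$ of agents and a set $A$ of $m\ge 1$ alternatives. By $\Lin$ we denote the set of linear orders on $A$, which we also call rankings. The strict part of $R_i\in\Lin$ is $P_i$. For $x\in A$, let
\[
L(x,R_i)=\{y\in A\colon x\mathrel{P_i}y\}\qquad\text{and}\qquad U(x,R_i)=A\setminus L(x,R_i).
\]
The \emph{upper sets} of $R_i$ are the sets $U(x,R_i)$ and the empty set. Rankings are written as lists from best to worst. Within such lists, the letters $p$, $q$, and $r$ stand for possibly empty sublists, and also for the sets of their entries.

A \emph{domain} is a product $\Dom=\prod_{i\in N}\Dom_i$ of nonempty sets $\Dom_i\subseteq\Lin$, and $\Lin^N$ is the \emph{general domain}. A domain is \emph{comprehensive} if $R_i,R'_i\in\Dom_i$, $R''_i\in\Lin$, and $R_i\cap R'_i\subseteq R''_i$ always imply $R''_i\in\Dom_i$. An \emph{SCF} on $\Dom$ assigns a nonempty set $f(R)\subseteq A$ to each profile $R\in\Dom$.

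\subsection{Monotonicity}

If $x$ is ranked directly above $y$, exchanging the two is called a \emph{swap}, and this swap \emph{weakens}~$x$. A \emph{path} in $\Dom_i$ is a sequence of one or more rankings in $\Dom_i$, each obtained from its predecessor by a swap. We call $\Dom_i$ \emph{swap-connected} if any two of its members are joined by a path in $\Dom_i$.

\begin{definition}[\citealp{Bran15}]
An SCF $f$ on $\Dom$ is \emph{set-monotonic} if $f(R')=f(R)$ whenever $R,R'\in\Dom$ and $R'$ arises from $R$ by one swap of one agent that weakens an alternative outside $f(R)$.
\end{definition}

Let $X\subseteq A$. We say that $R'_i$ is an \emph{$X$-improvement} of $R_i$ if $L(x,R_i)\subseteq L(x,R'_i)$ for all $x\in X$. In this case, $R_i$ and $R'_i$ order $X$ in the same way. A profile $R'$ is an $X$-improvement of $R$ if this holds for every agent. We write
\[
R_i\to_X R'_i
\]
if there is a path in $\Dom_i$ from $R_i$ to $R'_i$ on which no member of $X$ is ever weakened. Each ranking on such a path is an $X$-improvement of all earlier ones. By letting the agents follow their paths one after another, we see that every set-monotonic SCF satisfies
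\begin{equation}\label{eq:paths}
R_i\to_{f(R)}R'_i\text{ for all }i\in N\quad\Longrightarrow\quad f(R')=f(R).
\end{equation}

The next condition compares arbitrary pairs of profiles. It is a set-valued relative of the condition of the same name in \citet{Elia04}.

\begin{definition}
An SCF $f$ on $\Dom$ satisfies \emph{preference reversal} if, for all $R,R'\in\Dom$ with $f(R)\ne f(R')$, there are $i\in N$, $x\in f(R)$, and $y\in f(R')$ such that $x\mathrel{P_i}y$ and $y\mathrel{P'_i}x$.
\end{definition}

\begin{proposition}\label{pro:extend}
On any domain, an SCF that satisfies preference reversal is the restriction of a set-monotonic SCF on the general domain. In particular, it is set-monotonic.
\end{proposition}
\begin{proof}
Let $f$ satisfy preference reversal on $\Dom$. For $Q\in\Lin^N$, put $g(Q)=f(R)$ if $Q$ is an $f(R)$-improvement of some $R\in\Dom$, and $g(Q)=A$ if there is no such $R$. To see that $g$ is well-defined, suppose that both $R$ and $R'$ qualify and that $f(R)\ne f(R')$. For the $i$, $x$, and $y$ provided by preference reversal, $Q_i$ would have to rank $x$ above $y$ and $y$ above $x$, which is impossible.

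Every profile is an improvement of itself, so $g$ agrees with $f$ on $\Dom$. Set-monotonicity imposes nothing at profiles $Q$ with $g(Q)=A$. Any other $Q$ is an $f(R)$-improvement of some $R\in\Dom$, and it remains one when an alternative outside $g(Q)=f(R)$ is weakened.
\end{proof}

\subsection{Strategyproofness}

For nonempty $X,Y\subseteq A$, Kelly's extension is given by $Y\mathrel{\widehat P_i}X$ if $y\mathrel{R_i}x$ for all $y\in Y$ and $x\in X$, and $y\mathrel{P_i}x$ for at least one such pair. This implies $X\ne Y$.

\begin{definition}
A nonempty group $G\subseteq N$ can \emph{manipulate} $f$ if there are $R,R'\in\Dom$ with $R_j=R'_j$ for all $j\notin G$ and $f(R')\mathrel{\widehat P_i}f(R)$ for all $i\in G$. An SCF is \emph{Kelly-strategyproof} if no single agent can manipulate it, and \emph{Kelly-group-strategyproof} if no group can.
\end{definition}

\subsection{Quasiconcavity}

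A \emph{convex geometry} on $A$ is a family $\Con$ of subsets of $A$ that contains $\emptyset$ and $A$, is closed under intersection, and contains, for each $S\in\Con\setminus\{A\}$, a set $S\cup\{x\}$ with $x\notin S$ \citep{EdJa85}.

\begin{definition}
A set $\Dom_i\subseteq\Lin$ is \emph{quasiconcave} if there is a convex geometry $\Con_i$ on $A$ such that
\[
\Dom_i=\{R_i\in\Lin\colon U(x,R_i)\in\Con_i\text{ for all }x\in A\}.
\]
A domain is quasiconcave if each of its factors is.
\end{definition}

Standard examples of convex geometries are the intervals of an axis, the vertex sets of the subtrees of a tree, and, for $A\subseteq\mathbb{R}^d$, the intersections of $A$ with convex sets (the empty set is included in each case). They yield the single-peaked rankings on the axis, the single-peaked rankings on the tree, and the convex rankings of $A$. Different agents may have different geometries.

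The first lemma shows that improvements within a quasiconcave set can be carried out one swap at a time. The second one provides common improvements.

\begin{lemma}\label{lem:path}
Let $\Dom_i$ be quasiconcave and $R_i,R'_i\in\Dom_i$. There is a path in $\Dom_i$ from $R_i$ to $R'_i$ on which no pair is swapped twice. If $R'_i$ is an $X$-improvement of $R_i$, then $R_i\to_X R'_i$.
\end{lemma}
\begin{proof}
Suppose that $R_i\ne R'_i$, and let $S$ be the set that remains after deleting the longest common final segment of the two lists. Then $S$ is an upper set of both rankings. Let $x$ be its last element in $R'_i$. As $x$ is not the last element of $S$ in $R_i$, some $y\in S$ lies directly below $x$ in $R_i$, and $y\mathrel{P'_i}x$. Swapping $x$ and $y$ in $R_i$ creates only one new upper set, namely $U(y,R_i)\cap(S\setminus\{x\})$. This set is in $\Con_i$ because $S\setminus\{x\}$ is an upper set of $R'_i$. The new ranking therefore lies in $\Dom_i$, and it disagrees with $R'_i$ on one pair fewer. Repeating the step gives the path.

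An alternative $x$ is weakened on this path only if $x\mathrel{P_i}y$ and $y\mathrel{P'_i}x$ for some $y$. If $R'_i$ is an $X$-improvement of $R_i$, no such $x$ is in $X$.
\end{proof}

\begin{lemma}\label{lem:common}
Let $\Dom_i$ be quasiconcave, $R_i,R'_i\in\Dom_i$, and $X,Y\subseteq A$. If there are no $x\in X$ and $y\in Y$ with $x\mathrel{P_i}y$ and $y\mathrel{P'_i}x$, then there is $R^*_i\in\Dom_i$ with $R_i\to_X R^*_i$ and $R'_i\to_Y R^*_i$.
\end{lemma}
\begin{proof}
We build $R^*_i$ from the bottom up, keeping the set $S$ of alternatives not yet placed in $\Con_i$. Initially, $S=A$. Given $S\neq\emptyset$, let $w$ and $w'$ be the last elements of $S$ in $R_i$ and in $R'_i$, respectively. The set $S\setminus\{w\}$ is the intersection of $S$ with the upper set $U(w,R_i)\setminus\{w\}$ of $R_i$ and thus lies in $\Con_i$. Likewise, $S\setminus\{w'\}\in\Con_i$.

If $w=w'$ or $w\notin Y$, let $z=w$. Otherwise let $z=w'$. In the latter case, $w\in Y$, $w'\mathrel{P_i}w$, and $w\mathrel{P'_i}w'$, so the hypothesis gives $w'\notin X$. In both cases, therefore, $z\in X$ implies $z=w$, and $z\in Y$ implies $z=w'$. Put $z$ in the lowest free position and continue with $S\setminus\{z\}$.

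All upper sets of the resulting ranking $R^*_i$ are in $\Con_i$, so $R^*_i\in\Dom_i$. Consider the step at which $z$ is placed. If $z\in X$, then $U(z,R^*_i)=S\subseteq U(z,R_i)$. If $z\in Y$, then $U(z,R^*_i)=S\subseteq U(z,R'_i)$. Hence $R^*_i$ is an $X$-improvement of $R_i$ and a $Y$-improvement of $R'_i$, and Lemma~\ref{lem:path} applies.
\end{proof}

We will need two other descriptions of quasiconcavity. For $S\subseteq A$, the \emph{splice} $[R'_i,S,R_i]$ is the ranking that first lists $S$ in the order of $R'_i$ and then $A\setminus S$ in the order of $R_i$. This is the auxiliary ranking in the proof of \citet{Bran15}. We call $\Dom_i$ \emph{closed under splicing} if $[R'_i,S,R_i]\in\Dom_i$ whenever $R_i,R'_i\in\Dom_i$ and $S$ is an upper set of $R_i$. The other description uses two local conditions, named after the cycles of swaps that they complete.

\begin{description}
\item[Square condition.] If $\Dom_i$ contains the three rankings
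\[
(p,a,b,q,c,d,r),\qquad (p,b,a,q,c,d,r),\qquad (p,a,b,q,d,c,r),
\]
then it contains $(p,b,a,q,d,c,r)$.
\item[Hexagon condition.] If $\Dom_i$ contains the four rankings
\[
(p,a,b,c,q),\qquad(p,a,c,b,q),\qquad(p,c,a,b,q),\qquad(p,c,b,a,q),
\]
then it contains $(p,b,a,c,q)$ and $(p,b,c,a,q)$.
\end{description}

The equivalence of (a) and (b) below is a form of the standard correspondence between convex geometries and antimatroid languages \citep[see][]{KLS91}. We include its short proof.

\begin{proposition}\label{pro:local}
For a nonempty set $\Dom_i\subseteq\Lin$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\Dom_i$ is quasiconcave.
\item[(b)] $\Dom_i$ is closed under splicing.
\item[(c)] $\Dom_i$ is swap-connected and satisfies the square and hexagon conditions.
\end{enumerate}
\end{proposition}
\begin{proof}
If $S$ is an upper set of $R_i$, the upper sets of $[R'_i,S,R_i]$ are the intersections of $S$ with upper sets of $R'_i$, together with the upper sets of $R_i$ that contain $S$. This shows that (a) implies~(b).

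(b) implies (a). Let $\Con_i$ consist of all upper sets of members of $\Dom_i$. By the observation just made, $\Con_i$ is closed under intersection, and the other requirements of a convex geometry are immediate. It remains to show that a ranking $Q_i$ whose upper sets $\emptyset=S_0\subset S_1\subset\dots\subset S_m$ all lie in $\Con_i$ belongs to $\Dom_i$. Suppose that $k<m$ and that some $R'_i\in\Dom_i$ has $S_0,\dots,S_k$ among its upper sets, as is the case for $k=0$. Choose $R_i\in\Dom_i$ with upper set $S_{k+1}$. Then $[R'_i,S_{k+1},R_i]\in\Dom_i$ has $S_0,\dots,S_{k+1}$ among its upper sets. By induction, $Q_i\in\Dom_i$.

(a) and (b) imply (c). Swap-connectedness follows from Lemma~\ref{lem:path}. The ranking required by the square condition is the splice of the second and the third given ranking at $S=p\cup\{a,b\}$. For $R_i=(p,a,b,c,q)$ and $R'_i=(p,c,b,a,q)$, the rankings required by the hexagon condition are $[R'_i,p\cup\{a,b\},R_i]$ and $[R_i,p\cup\{b,c\},R'_i]$.

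(c) implies (b). We use induction on $m$, the case $m=1$ being trivial. Fix $R_i\in\Dom_i$ and let $x$ be its last alternative. For a ranking $Q$, let $Q(k)$ be the ranking that has $x$ in position $k$ and orders the other alternatives as $Q$ does. Call $Q\in\Dom_i$ \emph{free} if $Q(k)\in\Dom_i$ for all $k$ with $j\le k\le m$, where $j$ is the position of $x$ in $Q$. We claim that all members of $\Dom_i$ are free. Since $R_i$ is free and $\Dom_i$ is swap-connected, it suffices to show that $Q'\in\Dom_i$ is free whenever it differs from a free $Q$ by one swap.

If the swap involves $x$, then $Q'(k)=Q(k)$ for all $k$. The position of $x$ in $Q'$ is $j+1$ or $j-1$, and in the latter case $Q'(j-1)=Q'\in\Dom_i$. So $Q'$ is free.

Otherwise the swap turns $u,v$ into $v,u$ for some $u,v\ne x$, and $x$ has position $j$ in both rankings. Call an index $k\ge j$ \emph{good} if $Q'(j),\dots,Q'(k)\in\Dom_i$ and $x$ does not lie between $u$ and $v$ in $Q(k)$. The index $j$ is good. Let $k<m$ be good and let $w$ be the alternative directly below $x$ in $Q(k)$. Note that $w\ne v$.
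\begin{itemize}
\item If $w\ne u$, then $Q(k+1)$ and $Q'(k)$ arise from $Q(k)$ by swapping the disjoint pairs $\{x,w\}$ and $\{u,v\}$. The square condition gives $Q'(k+1)\in\Dom_i$, so $k+1$ is good.
\item If $w=u$, then $Q'(k)$, $Q(k)$, $Q(k+1)$, and $Q(k+2)$ are in $\Dom_i$ and differ only in a block of three consecutive alternatives, which reads $(x,v,u)$, $(x,u,v)$, $(u,x,v)$, and $(u,v,x)$, respectively. By the hexagon condition, $\Dom_i$ contains the rankings in which the block reads $(v,x,u)$ and $(v,u,x)$. These are $Q'(k+1)$ and $Q'(k+2)$, so $k+2$ is good.
\end{itemize}
Hence $m$ is good, which proves the claim.

Let $\Dom'_i$ be the set of restrictions of members of $\Dom_i$ to $A\setminus\{x\}$. It is swap-connected, because paths restrict to paths once repetitions are deleted. By the claim, a ranking $p$ of $A\setminus\{x\}$ is in $\Dom'_i$ if and only if $(p,x)\in\Dom_i$. Thus $\Dom'_i$ inherits the square and hexagon conditions, and it is closed under splicing by the induction hypothesis. Now let $R'_i\in\Dom_i$ and let $S$ be an upper set of $R_i$. If $S=A$, then $[R'_i,S,R_i]=R'_i$. Otherwise $x\notin S$, and $[R'_i,S,R_i]$ consists of the splice of the two restrictions at $S$, followed by~$x$. In both cases it lies in $\Dom_i$.
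\end{proof}

\section{The Result}

\begin{theorem}\label{thm:main}
For a Cartesian domain $\Dom\subseteq\Lin^N$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\Dom$ is quasiconcave.
\item[(ii)] Every set-monotonic SCF on $\Dom$ is Kelly-strategyproof.
\item[(iii)] Every set-monotonic SCF on $\Dom$ is Kelly-group-strategyproof.
\item[(iv)] An SCF on $\Dom$ is set-monotonic if and only if it satisfies preference reversal.
\item[(v)] Every set-monotonic SCF on $\Dom$ extends to a set-monotonic SCF on $\Lin^N$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) implies (iv). One direction of (iv) is Proposition~\ref{pro:extend}. For the other, let $f$ be set-monotonic, $R,R'\in\Dom$, $X=f(R)$, and $Y=f(R')$. Suppose that there are no $i\in N$, $x\in X$, and $y\in Y$ with $x\mathrel{P_i}y$ and $y\mathrel{P'_i}x$. Lemma~\ref{lem:common}, applied to each agent, yields $R^*\in\Dom$ with $R_i\to_X R^*_i$ and $R'_i\to_Y R^*_i$ for all $i$. By~\eqref{eq:paths}, $X=f(R^*)=Y$.

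(iv) and (v) are equivalent. By Proposition~\ref{pro:extend}, (iv) implies (v). Conversely, the general domain is quasiconcave, with $\Con_i=2^A$. By the previous paragraph, set-monotonic SCFs on $\Lin^N$ satisfy preference reversal, and so do their restrictions. Together with Proposition~\ref{pro:extend}, this shows that (v) implies (iv).

(iv) implies (iii). Suppose that $G$ manipulates a set-monotonic SCF $f$ by moving from $R$ to $R'$. Then $f(R)\ne f(R')$, so there are $i\in N$, $x\in f(R)$, and $y\in f(R')$ with $x\mathrel{P_i}y$ and $y\mathrel{P'_i}x$. Since $R_i\ne R'_i$, we have $i\in G$. But $x\mathrel{P_i}y$ contradicts $f(R')\mathrel{\widehat P_i}f(R)$.

Clearly, (iii) implies (ii). It remains to show that (ii) implies (i). We may assume that $m\ge2$. We fix an agent $i$ and verify condition~(c) of Proposition~\ref{pro:local} in three steps.

\medskip\noindent
\emph{Step 1. Let $R_i,R'_i\in\Dom_i$, $z\in A$, $X=L(z,R_i)\cup\{z\}$, and $Y=U(z,R_i)$. Then there is $R^*_i\in\Dom_i$ with $R_i\to_X R^*_i$ and $R'_i\to_Y R^*_i$.}

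Suppose instead that the sets
\[
K=\{Q_i\in\Dom_i\colon R_i\to_X Q_i\}\qquad\text{and}\qquad K'=\{Q_i\in\Dom_i\colon R'_i\to_Y Q_i\}
\]
are disjoint. Then we can define an SCF on $\Dom$ by
\[
f(Q)=\begin{cases}
X&\text{if }Q_i\in K,\\
Y&\text{if }Q_i\in K',\\
A&\text{otherwise.}
\end{cases}
\]
A swap within $\Dom_i$ that weakens an alternative outside $X$ cannot lead out of $K$, and one that weakens an alternative outside $Y$ cannot lead out of $K'$. In the third case there is no unchosen alternative. So $f$ is set-monotonic. However, $Y\mathrel{\widehat P_i}X$, and agent $i$ with preferences $R_i$ obtains $Y$ instead of $X$ by reporting $R'_i$. This contradicts~(ii).

In particular, Step~1 shows that $\Dom_i$ is swap-connected.

\medskip\noindent
\emph{Step 2. If $R_i,R'_i\in\Dom_i$ and $S$ is an upper set of both rankings, then $[R'_i,S,R_i]\in\Dom_i$.}

This is trivial for $S=\emptyset$. Otherwise apply Step~1 with $z$ the last element of $S$ in $R_i$, so that $Y=S$ and $X\supseteq A\setminus S$. As a $Y$-improvement of $R'_i$, the ranking $R^*_i$ begins with $S$ in the order of $R'_i$. As an $X$-improvement of $R_i$, it orders $A\setminus S$ as $R_i$ does. Hence $R^*_i=[R'_i,S,R_i]$.

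The square condition follows, because $p\cup\{a,b\}$ is an upper set of both $(p,b,a,q,c,d,r)$ and $(p,a,b,q,d,c,r)$.

\medskip\noindent
\emph{Step 3. If $\Dom_i$ contains $R_i=(p,a,b,c,q)$ and $R'_i=(p,c,b,a,q)$, then it contains $(p,b,a,c,q)$ and $(p,b,c,a,q)$.}

Apply Step~1 with $z=b$, so that $X=\{b,c\}\cup q$ and $Y=p\cup\{a,b\}$. We use two observations.
\begin{itemize}
\item Every $X$-improvement of $R_i$ orders $X$ as $(b,c,q)$.
\item Every $Y$-improvement of $R'_i$ begins with the list $p$, ranks $b$ above $a$, and ranks $a$ above all members of $q$.
\end{itemize}
Both apply to $R^*_i$, which must therefore be one of the two desired rankings. We have to find the other one.

First let $R^*_i=(p,b,a,c,q)$. On the path that witnesses $R'_i\to_Y R^*_i$, the alternatives $c$ and $a$ are swapped at some point. So this path contains a ranking $Q_i$ with $c$ directly above $a$. By the second observation, $Q_i=(p,b,c,a,q')$ for some rearrangement $q'$ of $q$. Step~2 gives
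\[
(p,b,c,a,q)=[Q_i,\,p\cup\{a,b,c\},\,R_i]\in\Dom_i.
\]

Now let $R^*_i=(p,b,c,a,q)$. Then the path that witnesses $R_i\to_X R^*_i$ contains a ranking $Q_i$ with $a$ directly above $c$. By the first observation, $Q_i$ orders $A\setminus p$ as $(b,a,c,q)$. Since $b$ is not weakened on the rest of the path, $L(b,Q_i)\subseteq L(b,R^*_i)$, so $Q_i$ ranks all members of $p$ above $b$. Thus $Q_i=(p',b,a,c,q)$ for some rearrangement $p'$ of $p$. Step~2 gives
\[
(p,b,a,c,q)=[R_i,\,p,\,Q_i]\in\Dom_i.
\]

Step~3 implies the hexagon condition. By Proposition~\ref{pro:local}, $\Dom_i$ is quasiconcave.
\end{proof}

Seven remarks describe the scope of the theorem.

\begin{remark}[Comprehensive domains]\label{rem:count}
If $S$ is an upper set of $R_i$, then $[R'_i,S,R_i]$ contains $R_i\cap R'_i$. Comprehensive domains are therefore quasiconcave, and Theorem~\ref{thm:main} contains Theorem~1 of \citet{Bran15} as well as its version for groups (his Remark~3).

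Few quasiconcave sets are comprehensive. Let $\Dom_i$ be comprehensive and let $\Con_i$ be the family of upper sets of its members, which determines $\Dom_i$ by the proof of Proposition~\ref{pro:local}. If $S$ and $S'$ are upper sets of $R_i,R'_i\in\Dom_i$, respectively, then $\Dom_i$ also contains $[R_i,S,R'_i]$, which has $S\cup S'$ as an upper set. So $\Con_i$ is closed under union and consists of the unions of the $m$ sets $\bigcap\{S\in\Con_i\colon x\in S\}$, $x\in A$. This leaves at most $2^{m^2}$ possibilities. On the other hand, fix $z\in A$ and a nonempty family $\Delta$ of subsets of $A\setminus\{z\}$ that is closed under taking subsets. Then $\Delta\cup\{S\subseteq A\colon z\in S\}$ is a convex geometry. It admits the rankings in which the alternatives above $z$ form a member of $\Delta$, so different families give different sets $\Dom_i$. For $m\ge3$ and $k=\lfloor(m-1)/2\rfloor$, we can let $\Delta$ consist of all sets of size less than $k$ and any collection of sets of size $k$. This gives $2^{\binom{m-1}{k}}$ quasiconcave sets.
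\end{remark}

\begin{remark}[Single-peaked and single-dipped preferences]\label{rem:peak}
If a quasiconcave set contains a ranking and its reverse, its geometry contains all intervals of that ranking. Hence, among the sets $\Dom_i$ that contain two given opposite rankings and are compatible with~(ii), there is a unique smallest one: the set of all single-peaked rankings on that axis. \citet{Pupp18} characterizes the same set among the domains with two opposite rankings by means of majority voting.

Single-dipped preferences violate the hexagon condition. For one agent and the domain $\{(a,b,c),(a,c,b),(c,a,b),(c,b,a)\}$, the SCF from Step~1 selects $\{b,c\}$ at $(a,b,c)$, selects $\{a,b\}$ at $(c,b,a)$, and selects all alternatives otherwise. It is set-monotonic and can be manipulated at $(a,b,c)$. Yet the four rankings form a path on which no pair is swapped twice, so all single-valued set-monotonic SCFs on this domain are strategyproof \citep{Sato13}. The domain $\{(a,b,c,d),(a,b,d,c),(b,a,d,c)\}$ of \citet[Remark~8]{Bran15}, who adapted an example of \citet{Nehr00}, violates the square condition.
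\end{remark}

\begin{remark}[Anonymity and unanimity]
The SCF in Step~1 depends on only one agent, but this is not essential. If $\Dom$ is not quasiconcave, the conclusion of Step~1 fails for some $i$, $R_i$, $R'_i$, and $z$, because Steps~2 and~3 use nothing else. Let $X$, $Y$, $K$, and $K'$ be as in that step.

If all agents have the same set $\Dom_i$, select $X$ when all reported rankings are in $K$, select $Y$ when at least one is in $K'$, and select $A$ otherwise. This SCF is anonymous and set-monotonic, and it can be manipulated when all agents have preferences $R_i$.

Alternatively, suppose that $n\ge4$ and that every agent can rank every alternative first. Number the agents so that $i=4$. Choose $x\in X$ and $y\in Y$, each different from $z$ if possible. Select $X$ when $Q_4\in K$ and agents $1$ and $2$ rank $z$ and $x$ first, respectively. Select $Y$ when $Q_4\in K'$ and agents $1$ and $3$ rank $z$ and $y$ first, respectively. Select $\{a\}$ when all agents rank $a$ first, and $A$ in all remaining cases. The first three cases agree where they overlap, and each persists when an unchosen alternative is weakened. This SCF is unanimous and set-monotonic, and agent~$4$ can manipulate it when agents $1$, $2$, and $3$ rank $z$, $x$, and $y$ first.
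\end{remark}

\begin{remark}[Stronger preference extensions]
Set-monotonicity does not imply strategyproofness for the extensions of Fishburn and G\"ardenfors \citep{BrBr11}. In fact, on the general domain not a single comparison can be added to Kelly's extension. Let $R\in\Lin^N$ and let $X\ne Y$ be nonempty sets for which $Y\mathrel{\widehat P_i}X$ fails. Then $x\mathrel{P_i}y$ for some $x\in X$ and $y\in Y$. Let $R'$ arise from $R$ by reversing $R_i$. The SCF on $\{R,R'\}$ with $f(R)=X$ and $f(R')=Y$ satisfies preference reversal. By Proposition~\ref{pro:extend}, some set-monotonic SCF on $\Lin^N$ thus allows agent $i$ with preferences $R_i$ to turn $X$ into $Y$.
\end{remark}

\begin{remark}[A weaker monotonicity condition]
\citet{Bran15} notes that, for Nehring's weaker notion of strategyproofness, the choice set may be allowed to shrink when an unchosen alternative is weakened. Statements (ii) and (iii) also tolerate this, provided that a choice set with several elements never shrinks to a singleton in such a swap. Indeed, suppose that a group manipulates from $R$ to $R'$ on a quasiconcave domain. Then the hypothesis of Lemma~\ref{lem:common} holds for every agent with $X=f(R)$ and $Y=f(R')$, and the resulting profile satisfies $f(R^*)\subseteq X\cap Y$. Since $Y\mathrel{\widehat P_i}X$ implies $|X\cap Y|\le1$, the set $f(R^*)$ is a singleton. Going backwards along the two sequences of swaps gives $X=f(R^*)=Y$, a contradiction.
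\end{remark}

\begin{remark}[A stronger monotonicity condition]
On domains with few swaps, one may prefer to require $f(R')=f(R)$ whenever $R'$ is an $f(R)$-improvement of $R$. If any two rankings in each $\Dom_i$ are joined by a path in $\Dom_i$ on which no pair is swapped twice (\citealp{Fara26}, calls such sets \emph{isometric}), this is equivalent to set-monotonicity by the last argument in the proof of Lemma~\ref{lem:path}. For these domains, Theorem~\ref{thm:main} holds unchanged.

On an arbitrary Cartesian domain, the stronger requirement implies Kelly-strategyproofness if and only if, for all $i$, $R_i$, $R'_i$, $z$, $X$, and $Y$ as in Step~1, some member of $\Dom_i$ is both an $X$-improvement of $R_i$ and a $Y$-improvement of $R'_i$. For necessity, repeat Step~1 with $K$ and $K'$ the two sets of improvements. For sufficiency, suppose that $i$ manipulates from $R$ to $R'$ and let $z$ be the last element of $f(R')$ in $R_i$. Then $f(R)\subseteq X$ and $f(R')\subseteq Y$, so the common improvement forces $f(R)=f(R')$. This condition does not imply quasiconcavity, as the set $\{(a,b,c),(c,a,b)\}$ shows.
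\end{remark}

\begin{remark}[Maskin-monotonicity]
The theorem of \citet{Nehr00} does not extend to quasiconcave domains. Consider one agent with single-peaked preferences on the axis $a,b,c,d$. Let $b$ be chosen if and only if $b\mathrel{P_1}a$, let $c$ be chosen if and only if $c\mathrel{P_1}d$, and never choose $a$ or $d$. The choice set is nonempty, because $a\mathrel{P_1}b$ forces $R_1=(a,b,c,d)$. A chosen alternative stays chosen when its lower contour set grows, so the SCF is Maskin-monotonic. But an agent with preferences $(a,b,c,d)$ obtains $\{b\}$ instead of $\{c\}$ by reporting $(d,c,b,a)$.
\end{remark}

\appendix

\section{Appendix}

We now allow ties. Let $\mathcal{R}$ be the set of complete and transitive relations on $A$. \citet[Remark~7]{Bran15} observes that his theorem carries over when the indifferences of each agent are fixed. We show that, up to one small exception, they have to be fixed.

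This requires a definition of set-monotonicity for weak preferences. We use the following one, whose merging and splitting steps are like the separations of \citet{MeSe20}. Let $B$ and $C$ be disjoint nonempty sets of alternatives. A \emph{move that weakens $B$} is one of the following changes, with all other comparisons left as they are.
\begin{itemize}
\item $B$ and $C$ are indifference classes, with $B$ directly above $C$, and they are exchanged or merged.
\item $B\cup C$ is an indifference class, and it is split so that $C$ is directly above $B$.
\end{itemize}
An SCF on $\Dom\subseteq\mathcal{R}^N$ is \emph{set-monotonic} if $f(R')=f(R)$ whenever $R,R'\in\Dom$ and $R'$ arises from $R$ by one move of one agent that weakens a set disjoint from $f(R)$. On linear domains this is the earlier definition. The definition of Kelly-strategyproofness needs no change, and $Y\mathrel{\widehat P_i}X$ still implies $X\ne Y$.

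\begin{theorem}\label{thm:weak}
Let $\Dom=\prod_{i\in N}\Dom_i\subseteq\mathcal{R}^N$ be nonempty. Every SCF on $\Dom$ that is set-monotonic in the above sense is Kelly-strategyproof if and only if each $\Dom_i$ satisfies one of the following conditions.
\begin{enumerate}
\item[(a)] All relations in $\Dom_i$ have the same indifference classes, and the rankings of these classes that they induce form a quasiconcave set.
\item[(b)] There is a partition of $A$ into two nonempty sets $B$ and $C$ such that every relation in $\Dom_i$ is indifferent within $B$ and within $C$.
\end{enumerate}
\end{theorem}
\begin{proof}
For sufficiency, suppose that agent $i$ manipulates a set-monotonic SCF $f$ by moving from $R$ to $R'$. Let $X=f(R)$ and $Y=f(R')$. We derive the contradiction $X=Y$.

In case (a), let $\bar X$ and $\bar Y$ be the sets of classes that meet $X$ and $Y$, respectively. Since $Y\mathrel{\widehat P_i}X$, no class in $\bar X$ is strictly above a class in $\bar Y$ in $R_i$. Apply Lemma~\ref{lem:common} with the classes as alternatives. It yields a relation that can be reached within $\Dom_i$ from $R_i$ by moves that weaken sets disjoint from $X$, and from $R'_i$ by moves that weaken sets disjoint from $Y$. Hence $X=Y$.

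In case (b), $R_i$ is not complete indifference, so we may assume that it ranks $B$ above $C$. Then $R'_i$ is complete indifference or ranks $C$ above $B$. Either way, one move that weakens $B$ leads from $R_i$ to $R'_i$, and one move that weakens $C$ leads back. As $Y\mathrel{\widehat P_i}X$, we have $X\cap B=\emptyset$ or $Y\cap C=\emptyset$. Again $X=Y$.

For necessity, fix $i$ and call a relation \emph{proper} if it has at least two indifference classes. Let $R_i\in\Dom_i$ be proper, let $I$ be one of its classes, and let $R'_i\in\Dom_i$ be arbitrary. Let $X$ consist of $I$ and everything below it in $R_i$, and let $Y$ consist of $I$ and everything above it. Then $Y\mathrel{\widehat P_i}X$. The argument of Step~1 in the proof of Theorem~\ref{thm:main} applies with moves in place of swaps. It yields $R^*_i\in\Dom_i$ that can be reached from $R_i$ by weakening only sets disjoint from $X$, and from $R'_i$ by weakening only sets disjoint from $Y$. A move that weakens $B$ does not change the relation on $A\setminus B$, so
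\begin{equation}\label{eq:restrict}
R^*_i|_X=R_i|_X\qquad\text{and}\qquad R^*_i|_Y=R'_i|_Y.
\end{equation}
Since $X\cap Y=I$, the relation $R'_i$ is indifferent within $I$. As $R_i$, $I$, and $R'_i$ were arbitrary, all proper relations in $\Dom_i$ have the same classes.

Suppose first that $\Dom_i$ contains complete indifference. If some $R_i\in\Dom_i$ had three or more classes, we could take $I$ to be its second class and $R'_i$ to be complete indifference. By~\eqref{eq:restrict}, $R^*_i$ would then be proper and yet indifferent between the first two classes of $R_i$, which is impossible. So either $\Dom_i$ has no proper member, and (a) holds with a single class, or (b) holds.

Suppose finally that all members of $\Dom_i$ are proper. Then the moves within $\Dom_i$ are exactly the swaps of adjacent classes within $\Dom_i$. If the induced set of rankings were not quasiconcave, Theorem~\ref{thm:main}, applied to a single agent with the classes as alternatives, would provide a set-monotonic SCF $g$ that can be manipulated. The SCF on $\Dom$ that selects the union of the classes chosen by $g$ for the report of agent $i$ would also be set-monotonic and manipulable. Hence (a) holds.
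\end{proof}

\end{document}
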